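\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Th}{\ensuremath{\mathcal{T}}}
\newcommand{\DPLLT}{DPLL(\Th)}
\newcommand{\ck}[1]{\mathsf{c}_{#1}}
\newcommand{\sel}[1]{\mathsf{s}_{#1}}
\newcommand{\su}[1]{\mathsf{sup}_{#1}}
\newcommand{\rv}[1]{\mathsf{rv}_{#1}}
\newcommand{\gd}[1]{\mathit{guard}(#1)}
\newcommand{\val}[1]{\mathit{val}(#1)}
\newcommand{\RFTO}{\ensuremath{\mathbf{RF_{TO}}}}
\newcommand{\eps}{\varepsilon}

\title{A Complexity Gap for DPLL(T) Proofs of\\ Finite-State Programs with Optional Threads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hadarean, Horn and King exhibited a concurrent program whose two partial-order encodings have no short \DPLLT{} proofs over the input atoms. We ask which programs are hard for these encodings. We answer this for safe, loop-free, finite-state programs with a main thread and $N$ identical optional workers, which use plain reads and writes and are encoded with real or integer clocks. If the program stays safe when executions may have infinitely many workers and an infinite past, it has polynomial-size proofs over the input atoms. Otherwise its smallest proofs have size $2^{\Theta(N)}$ in a calculus that may introduce arbitrary predicates on values and arbitrary linear inequalities on clocks. It is decidable which case applies. The exponential bound also holds for $N$ unconditional threads that each execute $x:=x$ on one bit. Finally, $O(N^2)$ atoms that conjoin a value test with a clock comparison give every program in the class polynomial-size proofs.
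\end{abstract}

\section{Introduction}

Bounded model checkers for shared-memory programs often avoid enumerating interleavings. They give each memory access a symbolic clock and let an SMT solver choose the write that each read observes~\cite{AKT,HK}. A solver in the \DPLLT{} framework~\cite{NOT} refutes the resulting formula by resolution from the input clauses and from theory lemmas. Hadarean, Horn and King~\cite{HHK} studied $N$ threads that each increment a counter once. For both a cubic and a quadratic encoding, they showed that $N!$ lemmas are needed if only input atoms may be used. All the conflicts they count concern values, and they propose better handling of values and larger alphabets as the way forward. New atoms are known to remove the similar blow-up on the diamonds problem~\cite{BDdM}.

In this paper, we ask \emph{which programs} are hard for these encodings once new atoms are allowed. We consider a fixed loop-free finite-state program with a main thread and $N$ identical workers, each of which may or may not be started. The threads use plain reads and writes, and the clocks are real numbers or integers. The answer turns out to depend on executions with an infinite past, which Alglave et al.~\cite{AKT} explicitly leave out of the semantics. In such an execution, a wrong value can be passed along an infinite chain of threads although no thread was the first to write it. If this can violate the assertion, proofs are exponential. If it cannot, they are polynomial.

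Hardness therefore needs neither counting nor arithmetic on values. Delete the ``$+1$'' from the program of~\cite{HHK}, so that each thread writes back what it read. Proving that the location still holds $0$ takes $2^{\Omega(N)}$ steps, even if every predicate on values is an atom and every valid clause is a lemma. What does help is an atom that mixes the theories: ``$w$ writes $a$ before $w'$''.

\paragraph{Contributions.}
For both encodings, (1)~we prove a decidable gap between $N^{O(1)}$ and $2^{\Theta(N)}$ for the safe programs in the class above, in a calculus with arbitrary value predicates and linear clock inequalities; (2)~we prove the bound $2^{\Theta(N)}$ in that calculus for the copy program, whose threads are not optional; and (3)~we show that $O(N^2)$ mixed atoms, or clocks of polynomial range with unary atoms, give all these programs polynomial-size proofs. The gap is modelled on those of Riis~\cite{Riis} and of Dantchev and Riis~\cite{DR} for propositional resolution.

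\paragraph{Organization.}
Section~\ref{sec:inf} defines infinite counterexamples and states the gap theorem. Section~\ref{sec:lower} proves the general lower bound, and Section~\ref{sec:copy} adapts it to the copy problem. Section~\ref{sec:upper} gives the upper bounds. Related work and open questions are in Section~\ref{sec:concl}.

\section{Infinite Counterexamples}
\label{sec:inf}

\paragraph{Programs.}
A \emph{program} $P$ has finitely many locations, a finite value domain, a loop-free \emph{main} thread and loop-free \emph{worker} code. Its \emph{events} are reads and writes on statically known locations, at most $d$ per thread. Each thread has finitely many \emph{value variables}: its nondeterministic inputs and a variable $\rv r$ for each read $r$. An event $e$ is \emph{enabled} if $\gd e$ holds, and a write $w$ stores $\val w$. Both depend only on the inputs and the earlier enabled reads of the same thread.

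Main begins with an unconditional initial write to each location. The order $\ll$ is the program order of each thread, with the initial writes before all other events. There are no joins or atomic sections. A formula $\mathit{bad}$ over the value variables of main says that the assertion fails. Workers are \emph{optional} if some valuation disables all events of a worker, as when its code has the form $\mathbf{if}\,(*)\,\{\ldots\}$. Constants in asymptotic notation may depend on $P$.

\paragraph{Partial-order encodings.}
Figure~\ref{fig:enc} recalls the encodings $\mathcal E^3$ and $\mathcal E^2$ of~\cite{HHK}. The \emph{clock variables} $\ck e$ and $\su r$ range over $\mathbb R$ or over $\mathbb Z$. The \emph{selection variables} $\sel e$ range over an infinite set with equality. We write $\Th$ for the combined theory, and $\phi_N$ for the conjunction of $\mathit{bad}$ with either encoding of main and $N$ workers. We obtain clauses by distributing implications over conjunctions, treating $\gd e$, $\val w=\rv r$ and $\mathit{bad}$ as atoms.

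\begin{figure}[t]
\[
\begin{array}{lll}
\mathbf{PPO} & \gd e\wedge\gd{e'}\Rightarrow \ck e<\ck{e'} & (e\ll e')\\
\mathbf{WW} & (\ck w<\ck{w'}\vee\ck{w'}<\ck w)\wedge\sel w\neq\sel{w'} & (w\neq w')\\
\mathbf{RW} & \ck w<\ck r\vee\ck r<\ck w\\
\RFTO & \gd r\Rightarrow\bigvee_w \sel w=\sel r\\
\mathbf{RF} & \sel w=\sel r\Rightarrow\gd w\wedge\val w=\rv r\wedge\ck w<\ck r\\[1ex]
\mathcal E^3\text{ only} & \sel w=\sel r\wedge\ck w<\ck{w'}\wedge\gd{w'}\Rightarrow\ck r<\ck{w'}\\[1ex]
\mathcal E^2\text{ only} & \sel w=\sel r\Rightarrow\ck w=\su r\\
 & \ck w\le\ck r\wedge\gd w\Rightarrow\ck w\le\su r
\end{array}
\]
\caption{The two encodings. The writes $w,w'$ and the read $r$ are on a common location.}
\label{fig:enc}
\end{figure}

All clauses other than \RFTO{} are called \emph{local}. In either encoding, the local clauses over a set of threads imply the following for events on one location.
\begin{equation}\label{eq:src}
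\parbox{0.8\textwidth}{If $\sel w=\sel r$, then $\val w=\rv r$, and $w$ has the largest clock below $\ck r$ among the enabled writes of these threads.}
\end{equation}

\paragraph{Proofs.}
A \emph{proof} is a sequence of clauses that ends in the empty clause. Each clause is an input clause, a $\Th$-valid clause (a \emph{lemma}), or a resolvent of two earlier clauses. The \emph{size} is the number of clauses. As in~\cite{HHK}, a \emph{Fixed-Alphabet} proof uses only input atoms. An \emph{Open-Alphabet} proof may use any number of the following atoms, which include the input atoms:
\begin{itemize}
\item \emph{value atoms}: arbitrary predicates on any number of value variables;
\item \emph{equalities} between two clock variables or between two selection variables;
\item \emph{inequalities} $\sum_j a_ju_j<g$ and $\sum_j a_ju_j\le g$, where the $u_j$ are clock variables, the $a_j$ are reals, and $g$ is any real-valued function of the value variables.
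\end{itemize}
This covers bit-blasting of the values and extension variables defined from them. It also covers the inequalities on clocks that arise from branching, cuts or Fourier--Motzkin elimination. We regard a negated inequality as an inequality. A \emph{record} is a set of literals, read as a conjunction, such as the negation $\neg C$ of a clause $C$.

\paragraph{Executions.}
We use sequential consistency, but drop the requirement that time is well-founded.

\begin{definition}
An \emph{execution} consists of main and at most countably many workers, a valuation of their value variables, and a linear order on the enabled events that extends $\ll$. Every enabled read must have a \emph{source}: a last earlier enabled write on its location, which stores the value read. A \emph{counterexample} is an execution in which $\mathit{bad}$ holds. The program is \emph{safe} if it has no finite counterexample, and \emph{strongly safe} if it has no counterexample at all.
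\end{definition}

A program is safe exactly when every $\phi_N$ is unsatisfiable.

\begin{example}
Let $[x]$ range over $\{0,\ldots,7\}$ and start at $0$, and let main assert that $[x]$ is even. Consider the two workers
\[
v:=[x];\ \mathbf{if}\ (v<6)\ [x]:=v+2
\qquad\text{and}\qquad
v:=[x];\ [x]:=(v+2)\bmod 8 .
\]
The first program is strongly safe: following sources back from an odd value leads to a read of $1$, which nothing writes. The second is safe but not strongly safe, because infinitely many workers can write $\ldots,5,7,1,3,5,7$ in turn.
\end{example}

\begin{theorem}\label{thm:gap}
Let $P$ be a safe program with optional workers. The following hold for both encodings, with real or integer clocks.
\begin{enumerate}
\item[(a)] If $P$ is strongly safe, then $\phi_N$ has tree-like Fixed-Alphabet proofs of size $N^{O(1)}$.
\item[(b)] Otherwise, the smallest Open-Alphabet proof for $\phi_N$ has size $2^{\Theta(N)}$.
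\end{enumerate}
It is decidable which case applies.
\end{theorem}

The theorem combines Lemma~\ref{lem:dec} with Theorems~\ref{thm:lower}, \ref{thm:strong} and~\ref{thm:upper}(b). Both the lower and the upper bounds use the following relaxation of a counterexample.

\begin{definition}
A \emph{sketch} is defined like a counterexample, with two changes. First, a worker may perform only a prefix of its enabled events. Second, instead of having a source, each performed read $r$ has one of two labels.
\begin{itemize}
\item If $r$ is \emph{supplied}, it is preceded by a worker write with the same location and value.
\item If $r$ is \emph{direct}, it is preceded by a write $u$ of main with the same location and value, and no write or supplied read on that location lies between $u$ and $r$.
\end{itemize}
\end{definition}

Every counterexample is a sketch: label a read direct if its source is in main, and supplied otherwise. A \emph{tree counterexample} is a counterexample whose threads form a tree rooted at main, in such a way that exactly one read has its source in any given worker, and this read belongs to the worker's parent. Degrees in this tree are at most $d+1$.

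\begin{lemma}\label{lem:sketch}
(a) A program with a finite sketch is not safe. (b) A program with a sketch has a tree counterexample.
\end{lemma}

\begin{lemma}\label{lem:dec}
Strong safety is decidable.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. The first uses the copycat construction of Esparza, Ganty and Majumdar~\cite{EGM}, and its part~(a) is a version of their argument about first writes.

\section{Lower Bounds for Optional Workers}
\label{sec:lower}

Let $P$ have optional workers and be safe but not strongly safe. By Lemma~\ref{lem:sketch} it has a tree counterexample, which must be infinite. Fix one, and call its workers \emph{roles}. The word \emph{worker} now refers to the $N$ workers of $\phi_N$.

Workers that play distinct roles satisfy all local clauses. They falsify \RFTO{} only where the source of a read lies in a role that nobody plays. We walk backwards through a proof and, whenever it comes close to exposing a missing role, move some worker into that role. A random restriction ensures that a suitable worker is always available.

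\paragraph{Roles.}
We take clock values in $\omega\,\mathbb Q[\omega]$, where $\omega$ is an indeterminate, and compare polynomials by the sign of the leading coefficient of their difference. Finitely many literals that hold under such an assignment still hold, with integer clocks, when $\omega$ is replaced by a sufficiently large and divisible integer. Hence every lemma is true under such an assignment.

We assign values to the variables of main and of all roles. Value variables are as in the counterexample. Every event gets its own clock in $\mathbb Q\omega$, in agreement with the order of the enabled events, and every write gets its own selection value. An enabled read $r$ with source $w$ gets $\sel r=\sel w$ and $\su r=\ck w$. A disabled read gets values $\sel r$ and $\su r\in\mathbb Q\omega$ that nothing else has, with $\su r>\ck r$. This is possible because every countable linear order embeds in $\mathbb Q$, and it satisfies all local clauses. We say that $\sel w$ and $\ck w$ \emph{refer} to $w$, and that $\sel r$ and $\su r$ refer to the source of $r$ if $r$ is enabled.

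The \emph{type} of a role consists of its valuation and, for each of its reads, the write of main that is its source, if there is one. The \emph{kind} of a tree edge between two roles is the pair $(w,r)$ of events of the worker code such that $w$ in the child is the source of $r$ in the parent. There are finitely many types and kinds. Those that occur infinitely often are \emph{frequent}. Let there be $L\geq1$ frequent types and $K\geq1$ frequent kinds. Let $F$ be the finite set made up of the children of main, the roles of infrequent type, and both ends of every edge of infrequent kind.

\paragraph{Restrictions.}
Let $\eps>0$ be a sufficiently small constant, let $N$ be large, and put $n=\lfloor\eps N\rfloor$. Since degrees are bounded, we can choose $n$ edges of each frequent kind, all disjoint from each other and from $F$. A random \emph{restriction} is built in four steps.
\begin{enumerate}
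\item Give the roles in $F$ to the first $|F|$ workers.
\item For each chosen edge in turn, draw a uniformly random ordered pair of distinct unused workers. Give them the child and the parent role of that edge, respectively.
\item For $t=1,\ldots,n$, draw a uniformly random unused worker and an independent uniform sign $\sigma=\pm1$, and \emph{park} the worker. This means that we disable all its events, give its selection variables fresh distinct values, and set its $j$-th clock variable ($1\le j\le 2d$) to $\sigma\,\omega^{2d(n-t)+j+1}$.
\item The remaining workers, at least $N/2$ of them, are \emph{live}. Divide them as evenly as possible among the frequent types.
\end{enumerate}
A \emph{completion} gives the live workers distinct unused roles of their types, and so assigns every variable of $\phi_N$. All completions agree on the value variables.

An inequality is \emph{open} if all clock variables of parked workers have coefficient zero in it. A worker \emph{occurs} in an open inequality if one of its clock variables has a nonzero coefficient. It occurs in a positive equality between two distinct variables if one of them is its own. It occurs in no other literal. Every restriction has the following properties.
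\begin{enumerate}
\item[(R1)] Every completion satisfies all local clauses and the \RFTO{} clauses of parked workers.
\item[(R2)] Changing the role of a live worker does not change the truth of an inequality or positive equality in which that worker does not occur.
\item[(R3)] If a clock or selection variable of a role has the same value as another variable, then the latter belongs to main or to a role, and both refer to the same write.
\end{enumerate}
For (R1), parked variables have values that nothing else has, and parked events have false guards. This settles every clause that involves a parked worker, except the last clause of Figure~\ref{fig:enc} when $r$ is parked and $w$ is enabled. Its conclusion is true if $\sigma=1$, and its premise is false if $\sigma=-1$. For (R2), an inequality that is not open is decided by the highest power of $\omega$ among its parked variables. Property (R3) holds by construction.

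Negated equalities need a separate measure. Let $R$ be a record and $\kappa=(w,r)$ a frequent kind. An ordered pair $(i,j)$ of distinct workers is \emph{$\kappa$-forbidden} if $R$ contains $\sel w\neq\sel r$ or $\ck w\neq\su r$, with $w$ taken in $i$ and $r$ in $j$. The record is \emph{narrow} if fewer than $\eps N$ live workers occur in its literals and, for each frequent $\kappa$, fewer than $\eps^2N^2$ pairs of live workers are $\kappa$-forbidden. It is \emph{dead} if no completion satisfies it.

\begin{lemma}\label{lem:restrict}
A given record is neither dead nor narrow with probability at most $K(1-\eps^2)^n+(1-\eps/2)^n$.
\end{lemma}
\begin{proof}
Fix $\kappa$. If a $\kappa$-forbidden pair is drawn for an edge of kind $\kappa$, the record is dead. Suppose that it is not dead and that at least $\eps^2N^2$ live pairs are $\kappa$-forbidden. Then at each of the $n$ draws for $\kappa$, at least that many forbidden pairs were unused and none of them was drawn. Given any history, this event has probability at most $1-\eps^2$ at each draw. Summing over $\kappa$ gives the first term.

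Now consider a round of step~3, and define ``open'' and ``occurs'' with respect to the workers parked before it. Suppose that the drawn worker occurs in a literal of the record. If the literal is a positive equality, it becomes false. If it is an open inequality, the highest power of $\omega$ on its left side comes from this worker, whatever happens later, so one of the two signs makes it false. Workers that are live and occur at the end are unused and occur at every round. If at least $\eps N$ unused workers occur at a round, that round makes the record dead with probability at least $\eps/2$. This gives the second term.
\end{proof}

The next lemma depends on the clock values, on step~3 and on the meaning of ``occurs'' only through (R1)--(R3).

\begin{lemma}\label{lem:adv}
Under any restriction, every Open-Alphabet proof for $\phi_N$ contains a clause $C$ such that $\neg C$ is neither dead nor narrow.
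\end{lemma}
\begin{proof}
Suppose that some proof contains no such clause. For a record $R$, call two unparked workers \emph{opposed} if, in one of the two orders, they form a forbidden pair for some frequent kind. Let $\deg_R(i)$ be the number of live workers opposed to $i$, and call $i$ \emph{heavy} if $\deg_R(i)\ge\eps N$. A narrow record has at most $2K\eps N$ heavy live workers. Counting also the workers of steps 1 and~2, it has at most
\[ h=|F|+4K\eps N \]
heavy workers.

Under a completion, an unparked worker is \emph{surrounded} if every role adjacent to its role in the tree is played by some worker. A completion \emph{fits} $R$ if it satisfies $R$ and every worker that is heavy in $R$ is surrounded. Every completion fits the negation of the empty clause.

\emph{Passing to a premise.} Suppose that a completion fits $R=\neg C$, where $C$ is a resolvent. It falsifies one of the premises $C'$, and $R'=\neg C'$ has at most one literal outside $R$. The record $R'$ is not dead, so it is narrow. From now on, ``heavy'' and ``opposed'' refer to $R'$. Since $\deg_{R'}\le\deg_R+1$,
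\begin{equation}\label{eq:star}
\text{every worker $i$ with $\deg_{R'}(i)\ge\eps N+1$ is surrounded.}
\end{equation}
If the completion does not fit $R'$, some unplayed role $\alpha$ is adjacent to the role of a heavy worker. As $\alpha\notin F$, its type is frequent, it is not a child of main, and all its edges have frequent kinds. Choose a live worker $j$ with the type of $\alpha$ such that
\begin{enumerate}
\item[(i)] $j$ does not occur in $R'$;
\item[(ii)] $j$ is not heavy, and its role is not adjacent to the role of a heavy worker;
\item[(iii)] $j$ is not opposed to any worker that plays a neighbour of $\alpha$.
\end{enumerate}
The workers that play neighbours of $\alpha$ are not surrounded. So by~\eqref{eq:star}, these conditions exclude at most
\[ \eps N+(d+2)h+(d+1)(\eps N+1) \]
live workers. For small $\eps$ and large $N$ this is less than $\lfloor N/(2L)\rfloor$, so $j$ exists. Move $j$ to the role $\alpha$.

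We check that $R'$ remains true. Value literals are unchanged, and so are inequalities and positive equalities, by (i) and (R2). Suppose that a literal $u\neq v$ of $R'$ has become false. Then $u$ or $v$ belongs to $j$, and by (R3) both now refer to the same write. If that write is in main, then $u$ and $v$ had their present values before the move, because the type of $j$ is unchanged. This is impossible, since the literal was true. Otherwise the write belongs to a role, so it is the source of only one read. Then $\{u,v\}$ is $\{\sel w,\sel r\}$ or $\{\ck w,\su r\}$ along a tree edge at $\alpha$, contrary to~(iii).

By (ii), no heavy worker changes its role or loses a played neighbour. Thus \eqref{eq:star} still holds, and there is one fewer unplayed role adjacent to the role of a heavy worker. Repeating the move yields a completion that fits $R'$.

\emph{Reaching an axiom.} Starting at the empty clause, we eventually reach an input clause or lemma $C$ and a completion that fits $\neg C$. Lemmas are true under every completion. By (R1), $C$ is therefore the \RFTO{} clause of a read $r$ of main or of an unparked worker. This read is enabled, and its source lies in an unplayed role $\alpha$. Since $\alpha\notin F$, the read belongs to a worker $i$, and the edge from $\alpha$ to the role of $i$ has a frequent kind $\kappa$. In $\neg C$, every pair $(j,i)$ with $j\neq i$ is $\kappa$-forbidden. Hence $i$ is heavy in $\neg C$ but not surrounded, a contradiction.
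\end{proof}

\begin{theorem}\label{thm:lower}
Let $P$ have optional workers and be safe but not strongly safe. Then every Open-Alphabet proof for $\phi_N$ has size $2^{\Omega(N)}$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:restrict} and~\ref{lem:adv} and a union bound, the size $S$ of a proof satisfies
\[ S\cdot\bigl(K(1-\eps^2)^n+(1-\eps/2)^n\bigr)\ge1. \qedhere \]
\end{proof}

Every completion gives the variables $\sel w$ distinct values. The bound therefore survives the usual optimization that replaces them by distinct constants.

\section{The Copy Problem}
\label{sec:copy}

Parking exploits the freedom of the clocks of disabled events. We now show that exponential proofs also arise without any guards. In the following program, $[x]$ is a bit that is initially $0$.
\begin{center}
\begin{tabular}{l||l||c||l}
Main & Worker $1$ & & Worker $N$\\ \hline
$v_0:=[x]$ & $v_1:=[x]$ & $\cdots$ & $v_N:=[x]$\\
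$\mathbf{assert}(v_0=0)$ & $[x]:=v_1$ & & $[x]:=v_N$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:copy}
For both encodings, with real or integer clocks, the smallest Open-Alphabet proof for the copy problem has size $2^{\Theta(N)}$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b). For the lower bound, we change the parking step of Section~\ref{sec:lower}.

\emph{The restriction.} The tree counterexample is a path of roles $\alpha_1,\alpha_2,\ldots$ that all read and write $1$. Main reads from $\alpha_1$, and $\alpha_p$ reads from $\alpha_{p+1}$. Thus $K=L=1$ and $F=\{\alpha_1\}$. Say that a worker or role is \emph{at position} $z$ if $(\su r,\ck r,\ck w)=(z-\omega,z,z+\omega)$. Put $\alpha_p$ at position $-2p\omega$. The read of main has $\ck r=0$ and $\su r=-\omega$, and the initial write has clock $-\omega^{n+2}$.

Steps 1, 2 and 4 are unchanged. After step~2, set aside $3n$ unused workers as \emph{anchors}, one for each $t\in\{1,\ldots,n\}$ and $\sigma\in\{-1,1,2\}$. The anchors read $0$ from the initial write, at the clocks $-\omega^{n+2}+k\omega$ for $k=1,\ldots,3n$. Anchor $(t,\sigma)$ writes at clock $\sigma\omega^{n+2-t}-\omega$. In round $t$ of step~3, draw an unused worker and $\sigma\in\{-1,1,2\}$, uniformly and independently. Park the worker at position $\sigma\omega^{n+2-t}$, where it reads $0$ from anchor $(t,\sigma)$. Anchors also count as parked. All writes get distinct selection values, and $\sel r$ and $\su r$ are those of the source of $r$.

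Main, all roles and all parked workers together form an execution with these sources. This gives (R1) and (R3). Now call an inequality \emph{open} if the value of its left side has no term $\omega^k$ with $k\ge2$; this does not depend on the completion. The \emph{weight} of a worker in an inequality is the sum of the coefficients of its clock variables. A worker \emph{occurs} in an open inequality if its weight is nonzero, and in positive equalities as before. Moving a worker from position $z$ to $z'$ changes the left side by its weight times $z'-z$, which gives (R2). So Lemma~\ref{lem:adv} applies, as does the first paragraph of the proof of Lemma~\ref{lem:restrict}.

\emph{The parking rounds.} Fix a record. Call one of its inequalities \emph{$t$-open} if the coefficients of all powers above $\omega^{n+2-t}$ vanish. This is determined before round $t$. Let $O_t$ be the set of workers that are unused before round $t$ and that either occur in a positive equality or have nonzero weight in a $t$-open inequality. Then $O_1\supseteq\cdots\supseteq O_{n+1}$, and $O_{n+1}$ is the set of live workers that occur in the record. Say that a round \emph{kills} if it makes some literal false whatever happens later. We claim that, given any history,
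\begin{equation}\label{eq:round}
\Pr\bigl[\text{round $t$ does not kill and } |O_{t+1}|\ge\eps N\bigr]\le 1-\eps/3 .
\end{equation}
In a $t$-open inequality, the coefficient of $\omega^{n+2-t}$ will be $\beta+\sigma\lambda$, where $\beta$ comes from the anchors and $\lambda$ is the weight of the drawn worker. Call the inequality \emph{plain} if $\beta=0$.

Suppose first that at least $\eps N$ unused workers occur in a positive equality or have nonzero weight in a plain $t$-open inequality. If one of them is drawn, some value of $\sigma$ kills. Indeed, such an equality is true for at most one $\sigma$, and such an inequality is false for $\sigma=1$ or for $\sigma=-1$. This gives~\eqref{eq:round}.

Otherwise, $|O_{t+1}|\ge\eps N$ requires $\beta+\sigma\lambda=0$ in some $t$-open inequality with $\beta\neq0$. Fix the drawn worker. If no such cancellation occurs for $\sigma=1$, then the event in~\eqref{eq:round} fails for $\sigma=1$. If one does occur, that inequality has $\lambda\neq0$ and coefficient $(\sigma-1)\lambda$. The signs of this coefficient for $\sigma=-1$ and $\sigma=2$ are opposite, so one of these two values kills. In both cases the event has probability at most $2/3$, which proves~\eqref{eq:round}.

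A record is therefore neither dead nor narrow with probability at most $(1-\eps^2)^n+(1-\eps/3)^n$. A union bound finishes the proof.
\end{proof}

The lower bound uses only two values, one initial and one that violates the assertion. Taking $0$ and $N+1$ shows that it also holds for the challenge problem of~\cite{HHK} with integer values, after the ``$+1$'' is deleted.

\section{Upper Bounds}
\label{sec:upper}

In this section workers need not be optional. We describe proofs by \emph{strategies}, in the manner of Pudl\'ak~\cite{Pud}. A strategy is a finite acyclic graph whose nodes carry records, and whose root carries the empty record. An inner node asks for the truth value of an atom. For each answer it has a child, whose record is contained in the parent's record extended by that answer. The record of a leaf contains the negation of an input clause or of a lemma.

Working upwards from the leaves, we can derive a subclause of the negation of each record with at most one inference per node. So a strategy yields a proof of at most the same size, which is tree-like if the strategy is a tree. If some literals of a record imply a further literal, the strategy can add it by asking for it, since the wrong answer is a leaf.

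We use one subroutine, $\textsc{Sources}(J)$, where $J$ is a set of threads that contains main. For each read $r$ in $J$, it asks for $\gd r$. If the guard is true, it asks for the atoms $\sel w=\sel r$ until one is true; if none is, \RFTO{} is falsified. Let $J^+$ consist of $J$ and the threads of the writes found. The subroutine then asks for all input atoms over $J^+$. For bounded $|J|$ it is a tree of size $N^{O(1)}$.

An outcome \emph{survives} if the literals of its record over $J^+$ are $\Th$-consistent and falsify no input clause. All other outcomes are leaves. At a surviving outcome, a model of these literals satisfies the local clauses over $J^+$. Order its enabled events by their clocks, breaking ties arbitrarily. By~\eqref{eq:src}, every enabled read of $J$ then has a source within $J^+$, namely the write found.

\begin{theorem}\label{thm:strong}
If $P$ is strongly safe, then $\phi_N$ has tree-like Fixed-Alphabet proofs of size $N^{O(1)}$.
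\end{theorem}
\begin{proof}
Let $J_0$ contain only main. For $i=0,\ldots,k-1$, run $\textsc{Sources}(J_i)$ without forgetting anything, and put $J_{i+1}=J_i^+$. It suffices to find a $k$ for which no outcome survives, for any $N$.

A surviving outcome gives a \emph{$k$-structure}. This consists of sets $J_0\subseteq\cdots\subseteq J_k$ with $|J_i|\le(d+1)^i$, a valuation that satisfies $\mathit{bad}$, and a linear order on the enabled events that extends $\ll$. In this order, for $i<k$, every enabled read of $J_i$ has a source, and the source lies in $J_{i+1}$. There are finitely many $k$-structures up to isomorphism, and each $(k+1)$-structure restricts to a $k$-structure. If they existed for every $k$, K\"onig's lemma would give an infinite chain of them. Its union would be a counterexample.
\end{proof}

For worker writes $w,w'$ on a common location and a value $a$, define
\[
A(w,a)\equiv\gd w\wedge\val w=a,
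\qquad
B(w,a,w')\equiv A(w,a)\wedge\ck w<\ck{w'} .
\]
The $O(N)$ formulas $A$ are value atoms. The $O(N^2)$ formulas $B$ are in general not Open-Alphabet atoms.

\begin{theorem}\label{thm:upper}
Let $P$ be safe. Then $\phi_N$ has proofs of the following sizes, which use the stated atoms in addition to the input atoms:
\begin{enumerate}
\item[(a)] size $N^{O(1)}$, with the atoms $A$ and $B$;
\item[(b)] size $2^{O(N)}$, with the atoms $A$ and only $N^{O(1)}$ distinct lemmas;
\item[(c)] size $(NM)^{O(1)}$, with the atoms $A$ and $\ck w=k$, if the clocks range over $\{0,\ldots,M\}$ instead of $\mathbb R$ or $\mathbb Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For each location $x$ and value $a$ in turn, we scan the worker writes on $x$ in a fixed order to find the earliest one that stores $a$. The part of the record for $(x,a)$ has one of two forms. Either it consists of $\neg A(w,a)$ for all scanned $w$, or there is a \emph{candidate} $m$ and it consists of $A(m,a)$ and of $\neg B(w,a,m)$ for all other scanned $w$.

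For the next write $w'$, ask for $A(w',a)$ in the first case and for $B(w',a,m)$ in the second. A negative answer extends the record. After a positive answer, $w'$ becomes the candidate. Each literal of the new record follows from the answer and at most one old literal, so we add the new literals and forget the old ones. Between writes, the record is determined by the candidates and the position in the scan. Merging equal nodes leaves $N^{O(1)}$ of them.

After all scans, let $J$ consist of main and the threads of the candidates, and run $\textsc{Sources}(J)$. Suppose that an outcome survives, and take a model as above. Label an enabled read $r$ of $J$ direct if its source is in main, and supplied otherwise. If $r$ has a worker source $w$ on $x$ with value $a$, then $A(w,a)$ holds. So $(x,a)$ has a candidate $m$, and $\ck m\le\ck w<\ck r$. If $r$ has a source $u$ in main, no enabled write on its location lies between $u$ and $r$, and any enabled read of $J$ on that location between them also has source $u$. Thus $J$ is a finite sketch, which contradicts Lemma~\ref{lem:sketch}(a).

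(b) First ask for all atoms $A$, and never forget the answers. On each of the $2^{O(N)}$ branches, run the strategy of (a) on just the writes for which $A(w,a)$ is true, with $\ck w<\ck m$ in place of $B(w,a,m)$. Every lemma involves a bounded number of threads, so there are $N^{O(1)}$ distinct lemmas.

(c) For each $(x,a)$, the record holds either nothing or a candidate $m$, with the literals $A(m,a)$ and $\ck m=k$. Initially there are no candidates. Run $\textsc{Sources}(J)$ with $J$ as in (a), and ask for the atoms $A$ and the clocks of all worker writes in $J^+$. Suppose that one of these writes stores $a$ in $x$, and that $(x,a)$ has no candidate or a later one. Then make this write the candidate, forget everything except the candidates, and repeat. If there is no such write, the argument of (a) shows that the outcome does not survive. Each repetition adds a candidate or lowers the clock of one, so the strategy is acyclic. It has $(NM)^{O(1)}$ nodes.
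\end{proof}

By part (b), our lower bounds cannot be obtained by counting lemmas, as is done with non-interfering critical assignments in~\cite{HHK}. By part (c), they fail for clocks of polynomial range.

\section{Conclusion}
\label{sec:concl}

For safe finite-state read/write programs with optional workers and unbounded clocks, we have determined when the two partial-order encodings have polynomial-size Open-Alphabet proofs. They do so exactly when no execution, finite or infinite, violates the assertion. In the remaining case, no improvement that concerns only the values can help, whereas the atoms $B$ always do. These are statements about the existence of proofs. We have not tested whether solvers find the short ones.

The closest results are the complexity gaps of Riis~\cite{Riis} for tree-like resolution and of Dantchev and Riis~\cite{DR} for resolution on relativized first-order principles. Both are governed by the existence of an infinite model, and Theorem~\ref{thm:strong} follows the easy half of Riis's theorem. Dantchev and Martin~\cite{DM} show that the relativized least number principle needs resolution proofs of size $2^{\Omega(n)}$, but has short proofs when conjunctions of two literals are allowed. Our plan of a random restriction followed by an adversary comes from this line of work. The atoms $B$ play the part of their conjunctions, and the scan for a minimum goes back to St\aa lmarck~\cite{Sta}.

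Those lower bounds do not apply directly here. They concern a fixed alphabet, and they set the relations outside the relativizing predicate by independent coin flips. In our setting all clocks lie in one ordered structure, a disabled write can never be selected, and a proof may use every valid lemma over an infinite alphabet. Parking at separated scales and the tree form of counterexamples deal with these differences. Resolution with theory lemmas and new atoms was studied in general by Robere, Kolokolova and Ganesh~\cite{RKG}.

Several cases remain outside our results. We have not classified programs in which every worker must run, or programs with atomic operations, for which the copycat construction fails. The lower bounds do not allow general linear equations or divisibility constraints on clocks as single atoms. We also do not address the conjecture of~\cite{HHK} on bit-blasted encodings of the counter, whose value range grows with $N$.

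\appendix
\section{Proofs for Sketches}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
We \emph{pair} supplied reads with writes that immediately precede them. Initially no read is paired. Given an unpaired supplied read $r$, choose an earlier worker write $w$ with the same location and value. Add a new worker that has the valuation of the worker of $w$, performs the same events up to and including $w$, and then stops. Insert its events one at a time, as follows.
\begin{itemize}
\item The copy of a read goes immediately after the original and takes its label.
\item The copy of a write other than $w$ goes immediately before the original.
\item The copy of $w$ goes immediately before $r$, and $r$ is paired with it.
\end{itemize}
These positions respect $\ll$, and each new read satisfies the condition for its label because its original does. Each new write or new supplied read is inserted next to a worker write or supplied read on the same location. That neighbour lies outside every closed interval from a write of main to a direct read that uses it on this location, and hence so does the new event. The result is therefore a sketch. No insertion separates an existing pair, since every insertion is immediately after a read, immediately before a write, or immediately before an unpaired read.

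(a) Each read is, or is a later copy of, a read of the initial sketch, which we call its \emph{origin}. Always choose $w$ in the initial sketch and before the origin of $r$. Pairing $r$ then creates finitely many reads, all with strictly earlier origins. As the initial sketch is finite, all supplied reads are paired after finitely many steps. Now every performed read has a source. Run the unfinished workers to completion one after another at the end, letting each of their remaining reads return the last value written. This is a finite counterexample.

(b) We use a second operation, which lets an unfinished worker perform its next event at the end of the order. Suppose that this event is a read of $x$. If some worker has written to $x$, give the read the value of such a write and label it supplied. Otherwise there are no supplied reads on $x$ either, so we may give the read the value of the last write of main to $x$ and label it direct. Appending an event at the end does not affect the condition on any earlier read.

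Apply the two operations so that each of the countably many pending tasks is eventually done, and take the union. All workers are finished, each direct read has its source in main, and each supplied read has its paired write as its source. So the union is a counterexample. Each worker contains at most one paired write, and the read paired with it belongs to a thread that existed before that worker was added. Keep only the threads that are reachable from main by following sources. This changes no remaining source and gives a tree counterexample.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Consider a counterexample, viewed as a sketch. For each enabled write $u$ of main, insert a marker $\theta_u$ directly after $u$ and all reads whose source is $u$. The events of main and the markers cut the order into boundedly many intervals, called \emph{phases}. The \emph{profile} of a worker consists of its valuation, the labels of its reads and the phases of its enabled events. The \emph{summary} consists of the valuation and labels of main, the order of its events and the markers, and the set of profiles that occur. It has three properties.
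\begin{enumerate}
\item The positions of the events are compatible with $\ll$.
\item Each direct read lies between $u$ and $\theta_u$ for a write $u$ of main with its location and value. For every $u$, no write or supplied read on the location of $u$ lies between $u$ and $\theta_u$.
\item For each supplied read of main or of a profile, some profile has a write with the same location and value, in the phase of that read or in an earlier phase.
\end{enumerate}
Conversely, take any summary with these properties, and make each phase a copy of $\mathbb Q$. Start with main. For each supplied read present, add a worker with the profile given by property~3, placing its events at unused points of their phases in program order. Since $\mathbb Q$ has no least element, the required write can be placed before the read. Continuing until every supplied read has been treated gives a countable sketch, and so a counterexample by Lemma~\ref{lem:sketch}(b).

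Thus $P$ is strongly safe exactly when no summary has the three properties. There are finitely many summaries, and they can be enumerated from $P$.
\end{proof}

\end{document}
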